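# Maximally Permissive Coordination Supervisory Control for Non-Prefix-Closed Specifications – Computation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coordination control of discrete-event systems, the known procedures compute the supremal conditionally controllable sublanguage of a non-prefix-closed specification only under additional assumptions. We show that this sublanguage is regular and computable for every regular, conditionally decomposable specification and any number of subsystems. The running time is exponential in the size of the generators for the subsystems, the coordinator, and the projected specifications. For this input, nonemptiness is EXPTIME-complete. Under partial observations, the supremal conditionally controllable and conditionally normal sublanguage is regular and computable if all coordinator events are observable, or if at most one subsystem has observable private events. If both conditions fail, it can be nonrecursive. Requiring conditional closedness as well restores computability for every set of observable events.

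## I. Introduction

A large discrete-event system is usually given as a synchronous product of small generators. The monolithic synthesis of Ramadge and Wonham [19] works with this product and yields a single supervisor. Coordination control, introduced by Komenda and van Schuppen [13], instead gives each subsystem its own supervisor and lets the supervisors share the events of a coordinator. The behaviors achievable in this way must be conditionally controllable. If the specification is not, one looks for its supremal conditionally controllable sublanguage.

Komenda, Masopust, and van Schuppen computed this sublanguage under successively weaker assumptions [8], [9], [10]. Theorem 4 of [10] requires two local supervisors to be nonconflicting and the intersection of their projections to be controllable. Theorem 18 of the same paper is the analogue for partial observations and extends [7]. The general computation is stated as an open problem in [9] and [10].

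Komenda and Masopust [5] later settled the prefix-closed case, for complete and partial observations, by adding an a posteriori supervisor. For other specifications, that method still needs a nonconflictingness assumption, see [12, Theorem 3]. To our knowledge, these are the strongest results so far. Subsequent work [4], [6] addresses a different question, namely when local synthesis is as permissive as monolithic synthesis.

This paper treats all regular, conditionally decomposable specifications.

- For complete observations, we solve the open problem (Theorem 9) and prove a matching hardness result (Theorem 10). Repeating the a posteriori step does not suffice, because the repetition need not terminate (Example 6).
- For partial observations, we prove computability if all coordinator events are observable or at most one subsystem has observable private events (Theorem 14). Without these conditions, the supremal sublanguage can be $\Sigma^1_1$-complete (Theorem 15). Hence the result of [5] cannot be extended to all non-prefix-closed specifications.
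- The supremal sublanguage that is in addition conditionally closed is always regular and computable (Theorem 17).

Several techniques are borrowed. Our fixpoint over sets of states is modeled on the qualitative analysis of partially observable Markov decision processes [3]. Monitoring a single tape cell is a standard device for games with incomplete information, cf. [20], [3]. Maximal permissiveness has been expressed in a decidable logic in [15]. Two incomparable projections also cause the undecidability of decentralized supervision [22] and of observation consistency [14], although those results do not concern supremal sublanguages.

Sections II and III fix the notation and restate the problem in terms of local languages. Sections IV and V treat complete and partial observations, respectively, and Section VI concludes. Auxiliary results are collected in the appendix.

## II. Preliminaries

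We follow [1]. A *generator* $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. We write $\overline M$ for the prefix closure of $M$ and $\parallel$ for the synchronous product. Languages $M$ and $M'$ are *nonconflicting* if $\overline{M\parallel M'}=\overline M\parallel\overline{M'}$.

The event set $\Sigma$ has a subset $\Sigma_u$ of uncontrollable events and a subset $\Sigma_o$ of observable events. Subalphabets inherit both attributes. The projection $Q$ erases the unobservable events.

Let $L$ be prefix-closed. A language $M\subseteq L$ is *controllable* with respect to $L$ if $\overline M\Sigma_u\cap L\subseteq\overline M$, and *normal* with respect to $L$ if $Q^{-1}Q(\overline M)\cap L=\overline M$. Both properties depend only on $\overline M$ and are preserved by arbitrary unions. Thus $E\cap L$ has a largest controllable sublanguage $\sup\mathrm C(E,L)$ and a largest controllable and normal sublanguage $\sup\mathrm{CN}(E,L)$. A language $M$ is *$F$-closed* if $M=\overline M\cap F$.

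To *compute* a regular language means to construct a generator that marks it.

## III. Coordination Control Framework

Let $\Sigma=\Sigma_1\cup\dots\cup\Sigma_n$ with $n\ge2$, and let $\Sigma_k\subseteq\Sigma$ contain all events shared by two of these sets. The subscript $k$ is a name, not a number. Events outside $\Sigma_k$ are *private*. We write $P_k$ and $P_{i+k}$ for the projections onto $\Sigma_k$ and $\Sigma_i\cup\Sigma_k$, whatever their domain. A language $K$ is *conditionally decomposable* if $K=P_{1+k}(K)\parallel\dots\parallel P_{n+k}(K)$.

**Problem 1.** An *instance* consists of generators $G_i$ over $\Sigma_i$, a coordinator $G_k$ over $\Sigma_k$, and a regular specification $K\subseteq L_m(G_1\parallel\dots\parallel G_n\parallel G_k)$ such that $K$ and $\overline K$ are conditionally decomposable. Compute the largest conditionally controllable and conditionally normal sublanguage of $K$. ⋄

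**Definition 2 ([10]).** A language $M\subseteq K$ is *conditionally controllable* if

1. $P_k(M)$ is controllable with respect to $L(G_k)$, and
2. $P_{i+k}(M)$ is controllable with respect to $L(G_i)\parallel\overline{P_k(M)}$, for $i=1,\dots,n$.

*Conditional normality* is defined in the same way, with normality in place of controllability. The language $M$ is *conditionally closed* if $P_k(M)$ is $L_m(G_k)$-closed and every $P_{i+k}(M)$ is $L_m(G_i)\parallel P_k(M)$-closed. We count the empty language as conditionally closed. ◁

The solution of Problem 1 is denoted by $\sup\mathrm{cCN}$. If $\Sigma_o=\Sigma$, normality is vacuous and we write $\sup\mathrm{cC}$. Our algorithms do not use the decomposability of $\overline K$, but all our lower bounds respect it.

It is convenient to treat the coordinator as component number $0$. For $i=1,\dots,n$, put
$$
K_0=L_m(G_k),\quad L_0=L(G_k),\quad K_i=P_{i+k}(K),\quad L_i=L(G_i\parallel G_k).
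$$

**Definition 3.** A family $(M_0,\dots,M_n)$ is *consistent* if, for $i=0,\dots,n$, the language $M_i\subseteq K_i$ is controllable and normal with respect to $L_i$, and $P_k(M_i)=M_0$. ◁

Componentwise unions preserve consistency, so there is a largest consistent family $(M_0^\uparrow,\dots,M_n^\uparrow)$. We write $N^\uparrow=M_0^\uparrow$. The change of the local plants in the next proof is an observation of [11].

**Lemma 4.** *For every instance, $\sup\mathrm{cCN}=M_1^\uparrow\parallel\dots\parallel M_n^\uparrow$ and $P_k(\sup\mathrm{cCN})=N^\uparrow$. Moreover,*
$$
M_i^\uparrow=\sup\mathrm{CN}(K_i\parallel N^\uparrow,L_i),\qquad i=0,\dots,n. \tag{1}
$$

*Proof.* Let $M\subseteq K$, and assume that $N=P_k(M)$ is controllable and normal with respect to $L_0$. Let $s\in\overline{P_{i+k}(M)}$ and $s'\in L_i$, where $s'\in s\Sigma_u$ or $Q(s')=Q(s)$. The assumption on $N$ gives $P_k(s')\in\overline N$, that is, $s'\in L(G_i)\parallel\overline N$. Hence the plant $L(G_i)\parallel\overline N\subseteq L_i$ may be replaced by $L_i$ in Definition 2. Consequently, $M$ is conditionally controllable and conditionally normal if and only if its projections form a consistent family.

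Conversely, let $(M_i)$ be consistent and let $M=M_1\parallel\dots\parallel M_n$. Then $M\subseteq K$ by decomposability. Local words with a common projection to $\Sigma_k$ can be merged into one word, so $P_{i+k}(M)=M_i$ and $P_k(M)=M_0$. The first two claims follow.

The right-hand side of (1) contains $M_i^\uparrow$, and its projection lies in $N^\uparrow$. Its projection therefore equals $N^\uparrow$. The right-hand sides thus form a consistent family, and maximality gives (1). ∎

By (1), it remains to find the single language $N^\uparrow$ over the coordinator alphabet.

## IV. Coordination Control with Complete Observations

In this section, $\Sigma_o=\Sigma$. The earlier procedures, stated for $n=2$, use the languages
$$
\begin{aligned}
\sup\mathrm C_k&=\sup\mathrm C(P_k(K),L_0),\\
\sup\mathrm C_{i+k}&=\sup\mathrm C(K_i,\,L(G_i)\parallel\overline{\sup\mathrm C_k}),\\
J&=P_k(\sup\mathrm C_{1+k})\cap P_k(\sup\mathrm C_{2+k}),\\
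\sup\mathrm C'_k&=\sup\mathrm C(J,L_0).
\end{aligned}
$$

**Theorem 5 ([10]; [5], [12]).** *If $\sup\mathrm C_{1+k}$ and $\sup\mathrm C_{2+k}$ are nonconflicting and $J$ is controllable with respect to $L_0$, then $\sup\mathrm{cC}=\sup\mathrm C_{1+k}\parallel\sup\mathrm C_{2+k}$. If $\sup\mathrm C_{i+k}$ and $\sup\mathrm C'_k$ are nonconflicting for $i=1,2$, then $\sup\mathrm{cC}=\sup\mathrm C'_k\parallel\sup\mathrm C_{1+k}\parallel\sup\mathrm C_{2+k}$.* ∎

When the assumptions fail, it is natural to repeat the computation. Put $N^0=P_k(K)$ and
$$
N^{j+1}=\sup\mathrm C\Big(\bigcap_{i=1}^nP_k\big(\sup\mathrm C(K_i\parallel N^j,L_i)\big),\,L_0\Big).
$$
By (1) and induction, every $N^j$ contains $N^\uparrow$. However, the sequence need not stabilize.

**Example 6.** Let $\Sigma_k=\{a\}$, and let $G_1'$ and $G_2'$ be nonblocking generators marking $(aa)^*c_1\{u_1,a\}$ and $a(aa)^*c_2\{u_2,a\}$, where only $u_1$ and $u_2$ are uncontrollable. Lemma 18 turns them into an instance with $N^0=a^*$ and does not change their controllable sublanguages.

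Suppose that $N^j=a^ja^*$. The $i$th local supervisor can enable $c_i$ after $a^t$ only if $t\ge j$, because $u_i$ may follow. Moreover, $t$ is even for $i=1$ and odd for $i=2$. The two projections are therefore $a^ja^*$ and $a^{j+1}a^*$, in some order, and $N^{j+1}=a^{j+1}a^*$. Thus $\sup\mathrm{cC}=\emptyset$, although no $N^j$ is empty. ◁

We avoid this iteration by deciding which sets of local states may be allowed together after one coordinator word.

For $i=0,\dots,n$, let $H_i$ be a generator with $L(H_i)=L_i$ and $L_m(H_i)=K_i$. We take $H_0=G_k$. For $i\ge1$, we take the product of $G_i\parallel G_k$ with a complete automaton for $K_i$. Let $V$ be the disjoint union of the state sets $V_i$ of these generators, and let $m=|V|$. Let $I\subseteq V$ consist of the $n+1$ initial states, and let $v_i(s)$ be the state of $H_i$ reached by $s\in L_i$.

A set $X\subseteq V$ is *stable* if it is closed under uncontrollable private transitions. It is *accepting* if it contains a marked state of each of $H_0,\dots,H_n$. For $a\in\Sigma_k$, let $Xa$ be the set of $a$-successors of the states of $X$. Write $U\triangleright X$ if every state of $X$ is reachable from $U\cap X$ by private transitions without leaving $X$.

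A stable set $X$ is *initial* if $I\triangleright X$. For stable sets $X$ and $Y$, there is a *step* $X\xrightarrow{a}Y$ if
$$
Xa\triangleright Y,\qquad\text{and}\qquad Xa\subseteq Y\ \text{ in case } a\in\Sigma_u .
$$

**Definition 7.** A collection $\mathcal W$ of stable sets is *viable* if every $X\in\mathcal W$ satisfies the following conditions.

- **(V1)** For every $a\in\Sigma_k$, there is $Y\in\mathcal W$ with $X\xrightarrow aY$.
- **(V2)** For every $v\in X$, there are steps $X=X_0\xrightarrow{a_1}\cdots\xrightarrow{a_r}X_r$ within $\mathcal W$, with $r\ge0$ and $X_r$ accepting, and a word $t$ with $P_k(t)=a_1\cdots a_r$ that leads from $v$ to a marked state. Each prefix $t'$ of $t$ leads from $v$ to a state of $X_{|P_k(t')|}$. ◁

Both conditions remain true for $X$ when $\mathcal W$ grows. Hence there is a largest viable collection $\mathcal W^*$. It contains $\emptyset$, since $\{\emptyset\}$ is viable.

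Let $X^0$ be the union of the initial sets in $\mathcal W^*$. For $X\in\mathcal W^*$, let $\delta(X,a)$ be the union of all $Y\in\mathcal W^*$ with $X\xrightarrow aY$.

**Lemma 8.** *The set $X^0$ is initial and belongs to $\mathcal W^*$. For $X\in\mathcal W^*$, we have $\delta(X,a)\in\mathcal W^*$ and $X\xrightarrow a\delta(X,a)$. For $X,X',Y\in\mathcal W^*$,*
$$
X\subseteq X'\ \text{ and }\ X\xrightarrow aY\quad\Longrightarrow\quad Y\subseteq\delta(X',a). \tag{2}
$$

*Proof.* Stability and the relation $\triangleright$ are preserved by unions. Thus a union of initial sets is initial, and steps $X\xrightarrow aY$ and $X'\xrightarrow aY'$ give a step $X\cup X'\xrightarrow aY\cup Y'$.

We show that $\{X\cup X'\mid X,X'\in\mathcal W^*\}$ is viable. Condition (V1) follows from the previous remark. For (V2), let $v\in X$, say, and take the steps and the word $t$ given by (V2) for $X$ and $v$. By (V1), there is a sequence of steps within $\mathcal W^*$ that starts in $X'$ and has the same labels. The termwise union of the two sequences works with the same $t$, because supersets of accepting sets are accepting.

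Hence $\mathcal W^*$ is closed under unions, which proves the claims about $X^0$ and $\delta$. Under the assumptions of (2), we have $X'=X\cup X'\xrightarrow aY\cup\delta(X',a)$. The definition of $\delta$ now gives $Y\subseteq\delta(X',a)$. ∎

Let $C$ be the generator over $\Sigma_k$ with state set $\mathcal W^*$, transition function $\delta$, and initial state $X^0$, in which the accepting sets are marked. We can now remove the assumptions of Theorem 5.

**Theorem 9.** *For every instance with complete observations, $N^\uparrow=L_m(C)$. Consequently,*
$$
\sup\mathrm{cC}=\mathop{\parallel}_{i=1}^{n}\ \sup\mathrm C\big(P_{i+k}(K)\parallel L_m(C),\ L(G_i\parallel G_k)\big).
$$
*The generator $C$ has at most $2^m$ states, and the $i$th factor has a generator with at most $2^m|V_i|$ states. These generators can be computed from $H_0,\dots,H_n$ in time $8^m\cdot\mathrm{poly}(m,|\Sigma|)$.*

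*Proof.* Write $X(w)=\delta(X^0,w)$ and $N=L_m(C)$. For $i=0,\dots,n$, define
$$
\begin{aligned}
B_i&=\{s\in L_i\mid v_i(s')\in X(P_k(s'))\text{ for every prefix }s'\text{ of }s\},\\
M_i&=B_i\cap(K_i\parallel N).
\end{aligned}
$$

We first show that $(M_i)$ is consistent. By Lemma 8, $I\triangleright X(\varepsilon)$ and $X(w)a\triangleright X(wa)$. Induction on $|w|$ therefore shows that every $v\in X(w)\cap V_i$ equals $v_i(s)$ for some $s\in B_i$ with $P_k(s)=w$. If $w\in N$, then $v$ can be chosen marked, and then $s\in M_i$. Hence $P_k(M_i)=N$ for all $i$. In particular, $M_0=N$.

Let $s\in B_i$ and $w=P_k(s)$. Apply (V2) to $X(w)$ and $v_i(s)$ to obtain sets $X_0,\dots,X_r$ and a word $t$. By (2), $X_j\subseteq X(wa_1\cdots a_j)$ for all $j$. Thus $st\in B_i\cap K_i$ and $X(P_k(st))$ is accepting, so $st\in M_i$. This proves $\overline{M_i}=B_i$.

If $s\in B_i$, $u\in\Sigma_u$, and $su\in L_i$, then $su\in B_i$. This follows from stability if $u$ is private, and from the definition of a step if $u\in\Sigma_k$. Hence $M_i$ is controllable, the family is consistent, and $M_i\subseteq M_i^\uparrow$.

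For the converse, define
$$
Z(w)=\{v_i(s)\mid 0\le i\le n,\ s\in\overline{M_i^\uparrow},\ P_k(s)=w\}.
$$
By controllability, $Z(w)$ is stable, and $Z(w)a\subseteq Z(wa)$ for uncontrollable $a$. A word of $\overline{M_i^\uparrow}$ with projection $wa$ has the form $sat$, where $P_k(s)=w$ and $t$ consists of private events. Its prefixes lie in $\overline{M_i^\uparrow}$, so $Z(w)a\triangleright Z(wa)$. Thus $Z(w)\xrightarrow aZ(wa)$. In the same way, $Z(\varepsilon)$ is initial.

Every $s\in\overline{M_i^\uparrow}$ extends to some $st\in M_i^\uparrow$. The set $Z(P_k(st))$ is accepting, because $P_k(st)\in P_k(M_j^\uparrow)$ for all $j$. The word $t$ therefore satisfies (V2) for $Z(P_k(s))$ and $v_i(s)$. It follows that the collection of all sets $Z(w)$ is viable, and so it is contained in $\mathcal W^*$.

Now $Z(\varepsilon)\subseteq X^0$, and (2) gives $Z(w)\subseteq X(w)$ for every $w$. Hence $\overline{M_i^\uparrow}\subseteq B_i$ and $N^\uparrow\subseteq N$, so $M_i^\uparrow\subseteq M_i$. The formula for $\sup\mathrm{cC}$ follows from Lemma 4. A generator for $M_i$ only needs to store the pair $(X(P_k(s)),v_i(s))$.

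To compute $\mathcal W^*$, start with all stable sets, and repeatedly delete those that violate (V1) or (V2) in the current collection. No member of $\mathcal W^*$ is ever deleted, and after at most $2^m$ rounds the collection is viable.

Condition (V2) is a reachability question in a graph whose vertices are the pairs $(X,v)$ with $v\in X$. A private transition from $v$ to $v'\in X$ gives an edge to $(X,v')$. A step $X\xrightarrow aY$ together with an $a$-transition from $v$ to $v'\in Y$ gives an edge to $(Y,v')$. The targets are the pairs with $X$ accepting and $v$ marked. One backward search handles all pairs, so a round takes time $4^m\cdot\mathrm{poly}(m,|\Sigma|)$. ∎

No polynomial-time algorithm exists, even for two subsystems and the usual coordinator.

**Theorem 10.** *Given $G_1,\dots,G_n,G_k$ and generators for $K_1,\dots,K_n$, deciding whether $\sup\mathrm{cC}\ne\emptyset$ is EXPTIME-complete. Hardness holds for $n=2$ and $G_k=P_k(G_1)\parallel P_k(G_2)$, even if a generator for $K$ is also given.*

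*Proof.* Membership follows from Theorem 9. For hardness, we reduce from acceptance by an alternating Turing machine that uses polynomially many cells $1,\dots,\ell$ [2].

We may assume that in each move a universal player picks a bit $\alpha$, an existential player picks a bit $\beta$, and the machine executes the instruction determined by its state, the scanned symbol, $\alpha$, and $\beta$. Halting states loop forever, and the initial state $q_0$ is not halting. The input is accepted if and only if the existential player can avoid the rejecting state.

The set $\Sigma_k$ consists of the uncontrollable *pairs* $(b,\alpha)$, where $b$ is a tape symbol, and the controllable *bits* $0$ and $1$. The generator $G_1'$ has all states marked. It tracks the machine state $q$, the head position $h$, and the content $y$ of one cell $p$, as follows.

- From the initial state, a private controllable event $g_p$, for $1\le p\le\ell$, leads to $(q_0,1,p,y_p)$, where $y_p$ is the initial content of cell $p$.
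- From $(q,h,p,y)$, a pair $(b,\alpha)$ leads to a state $\top$ if $h=p$ and $b\ne y$. Otherwise, it leads to $(q,h,p,y,b,\alpha)$.
- From $(q,h,p,y,b,\alpha)$, a bit $\beta$ executes the instruction for $(q,b,\alpha,\beta)$ and leads to the updated quadruple, where $y$ is overwritten only if $h=p$. The transition is undefined if the new state is rejecting or the head leaves the tape.
- Bits are self-loops at quadruples, pairs are self-loops at sextuples, and all events of $\Sigma_k$ are self-loops at $\top$.

The generator $G_2'$ has a marked initial state with self-loops for all events of $\Sigma_k$. A private uncontrollable event $u$ leads from there to an unmarked state, from which both bits lead back. Apply Lemma 18 to $G_1'$ and $G_2'$, and let $R=P_k(L(G_1'))$.

We claim that $\sup\mathrm{cC}\neq\emptyset$ if and only if there is a nonempty prefix-closed language $T\subseteq R$ such that
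$$
\text{every word of $T$ extends within $T$ by every pair and by some bit.} \tag{3}
$$
Given a nonempty consistent family, take $T=\overline{M_0}$. Extension by pairs is controllability with respect to $\Sigma_k^*$. For $w\in T$, choose $s\in\overline{M_2}$ with $P_k(s)=w$. One of $s$ and $su$ lies in $\overline{M_2}$ and ends in the unmarked state, so it extends by a bit. Conversely, given $T$, put $M_0=T$ and $M_i=L_m(G_i')\parallel T$. Then $P_k(M_i)=T$. By (3), $\overline{M_i}=L(G_i')\parallel T$, and all three languages are controllable. The claim follows.

A word over $\Sigma_k$ describes a play: we read pairs and bits alternately, starting with a pair, and skip the events that come out of turn. Call the word *honest* if every pair that is not skipped shows the symbol actually scanned. An honest word belongs to $R$ if and only if its play avoids the rejecting state. If $w\in R$ is honest and $w(b,\alpha)$ is not, then $w(b,\alpha)\Sigma_k^*\subseteq R$, as we see by choosing $p$ to be the current head position.

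Thus a language $T$ satisfying (3) yields a winning strategy: follow honest words, and always pick a bit that stays in $T$. Conversely, given a winning strategy, the words whose longest honest prefix follows the strategy form a language $T$ as required. ∎

## V. Coordination Control with Partial Observations

For partial observations, the analogues of Theorem 5 appear in [10] and [5]. We first give two conditions on the alphabets under which no further assumption is needed. We then show that the two conditions cannot both be dropped. Finally, we consider conditional closedness.

### A. Computable cases of conditional normality

Let $\Delta=\Sigma_k\cap\Sigma_o$, and let $\pi$ be the projection onto $\Delta$. We view $\Delta^*$ as a tree with one successor function for each event. A *formula* is a formula of monadic second-order logic over this tree.

**Definition 11.** Let $Y$ be a tuple of variables for subsets of $\Delta^*$. A *scheme* $\mathcal E$ over an alphabet $A$, where $\Delta\subseteq A\subseteq\Sigma$, consists of a finite set $S$ and formulas $\mathrm{init}_p(Y)$, $\mathrm{fin}_p(x,Y)$, and $\mathrm{tr}_{p,a,q}(x,Y)$, for $p,q\in S$ and $a\in A$.

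For each value of $Y$, the scheme defines a nondeterministic automaton with state set $\Delta^*\times S$. The state $(\varepsilon,p)$ is initial if $\mathrm{init}_p$ holds, and $(x,p)$ is final if $\mathrm{fin}_p$ holds at $x$. There is an $a$-transition from $(x,p)$ to $(x\pi(a),q)$ if $\mathrm{tr}_{p,a,q}$ holds at $x$. The accepted language $\mathcal E(Y)$ is a *value* of the scheme. ◁

Every regular language is given by a scheme without variables, and every set variable is given by a one-state scheme over $\Delta$. By Lemma 20, schemes are closed under the operations that occur in Definition 3, and inclusions between them are expressible by formulas.

**Lemma 12.** *Let $L$ be regular and prefix-closed, and let $\mathcal E$ be a scheme whose values are subsets of $L$. One can construct a scheme $\mathcal F$ such that, for every $Y$, there is $U$ with $\mathcal F(Y,U)=\sup\mathrm{CN}(\mathcal E(Y),L)$.*

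*Proof.* By Lemma 20 and a product with a complete automaton for $L$, we may assume that the automaton of $\mathcal E$ is deterministic and complete, and that its state also determines membership in $L$.

Let $\mathrm{est}(s)$ be the set of states reached by the words with observation $Q(s)$. These states share the node $\pi(s)$, so we regard $\mathrm{est}(s)$ as an element of $\Delta^*\times2^S$. The value $\mathrm{est}(sa)$ is determined by $\mathrm{est}(s)$ and $a$, through the usual observer construction. Both this update and $\mathrm{est}(\varepsilon)$ are expressible by formulas.

A set $U\subseteq\Delta^*\times2^S$ is a finite tuple of subsets of $\Delta^*$. Hence
$$
B=\{s\in L\mid \mathrm{est}(s')\in U\text{ for every prefix }s'\text{ of }s\}
$$
is given by a scheme in the variables $Y$ and $U$. Put $\mathcal F(Y,U)=\mathcal E(Y)\cap B$.

Fix $Y$, let $E=\mathcal E(Y)$ and $M=\sup\mathrm{CN}(E,L)$, and choose $U=\mathrm{est}(\overline M)$. Then $B$ is prefix-closed and normal, and it contains $\overline M$.

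Let $s\in B$. Then $\mathrm{est}(s)=\mathrm{est}(r')$ for some $r'\in\overline M$. Hence some word $r$ with $Q(r)=Q(r')$ reaches the same state as $s$. This word lies in $L$, and so $r\in\overline M$ by normality. Since $r$ and $s$ have the same state and the same estimate, $rt\in\overline M$ implies $st\in B$, and $rt\in M$ implies $st\in E\cap B$.

The second implication shows that $\overline{E\cap B}=B$. If $su\in L$ with $u\in\Sigma_u$, then $ru\in L$, so $ru\in\overline M$ and $su\in B$. Thus $E\cap B$ is controllable and normal. It contains $M$, and so it equals $M$. ∎

**Lemma 13.** *Suppose that we are given an instance and a scheme $\mathcal N$ that has $N^\uparrow$ among its values. Then all $M_i^\uparrow$ are regular and can be computed.*

*Proof.* Apply Lemma 12 to the schemes $K_i\parallel\mathcal N$, with new variables for each $i$. By (1), we obtain schemes $\mathcal M_0,\dots,\mathcal M_n$ in a common tuple $Y$ such that $(\mathcal M_i(Y))=(M_i^\uparrow)$ for some $Y$.

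By Lemma 20, there is a formula $\mathrm{cons}(Y)$ stating that the family $(\mathcal M_i(Y))$ is consistent. The formula
$$
\mathrm{cons}(Y)\ \wedge\ \forall Y'\Big(\mathrm{cons}(Y')\rightarrow\bigwedge_i\mathcal M_i(Y')\subseteq\mathcal M_i(Y)\Big)
$$
is satisfiable, and each of its solutions yields the largest consistent family.

For every formula of the schemes $\mathcal M_i$, add a set variable and require it to equal the set of nodes at which that formula holds. Lemma 19 computes a solution in which all these sets are regular. The node component of the automata can then be replaced by the states of finite automata for these sets. This gives finite automata for the languages $M_i^\uparrow$. ∎

**Theorem 14.** *The language $\sup\mathrm{cCN}$ is regular and computable for every instance in which (a) $\Sigma_k\subseteq\Sigma_o$, or (b) at most one subsystem has an observable private event.*

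*Proof.* In case (a), $N^\uparrow\subseteq\Delta^*$, and Lemma 13 applies with $\mathcal N(Y)=Y$.

In case (b), assume that no subsystem other than the first has an observable private event. Let $T=\pi(\overline{N^\uparrow})$. For $i\ne1$, including $i=0$, the projections $Q$ and $\pi$ agree on the alphabet of $L_i$. Normality therefore gives
$$
\overline{M_i^\uparrow}=L_i\parallel T,\qquad i\ne1. \tag{4}
$$
Define
$$
M_1=\sup\mathrm{CN}(K_1\parallel T,L_1),\qquad N=P_k(M_1),\qquad M_i=K_i\parallel N\quad(i\ne1).
$$
Then $M_1\supseteq M_1^\uparrow$, and hence $M_i\supseteq M_i^\uparrow$ for all $i$. Since $N\subseteq P_k(K)\subseteq P_k(K_i)$, we have $P_k(M_i)=N$.

For $i\neq1$, we have $M_i\subseteq L_i\parallel T$, so (4) gives $\overline{M_i}=\overline{M_i^\uparrow}$. These languages are thus controllable and normal, and the family $(M_i)$ is consistent. By maximality,
$$
N^\uparrow=P_k\big(\sup\mathrm{CN}(K_1\parallel T,L_1)\big).
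$$
Now regard $T$ as a set variable. Lemmas 12 and 20 give a scheme that has $N^\uparrow$ among its values, and Lemma 13 applies. ∎

### B. Undecidability of the remaining case

Recall that $\Sigma^1_1$ is the class of sets definable by an existential set quantifier followed by an arithmetical condition [21]. A $\Sigma^1_1$-complete set is not arithmetical. In particular, it is neither recursive nor the pointwise limit of a computable sequence of regular languages.

**Theorem 15.** *There is a fixed instance with $n=2$ and $G_k=P_k(G_1)\parallel P_k(G_2)$ for which the language $\sup\mathrm{cCN}$ is $\Sigma^1_1$-complete. Deciding whether $\sup\mathrm{cCN}\ne\emptyset$ for a given instance of this form is also $\Sigma^1_1$-complete.*

*Proof.* Both problems are in $\Sigma^1_1$, because the conditions of Definition 2 are arithmetical in $M$.

There is a recursive tree of finite sequences of natural numbers in which the set of nodes lying on an infinite branch is $\Sigma^1_1$-complete [21, Ch. 16]. Encode a nonroot node $(j_1,\dots,j_r)$ as $1^{j_1}0\cdots1^{j_r}0$, and let $D\subseteq\{0,1\}^+$ be the recursive set of these codes. Let $D^\infty$ consist of the nonempty prefixes of those infinite binary sequences that have infinitely many prefixes in $D$. A node lies on an infinite branch if and only if its code is in $D^\infty$. Hence $D^\infty$ is $\Sigma^1_1$-hard.

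Let $g(x)=x$ for $x\in D$, and $g(x)=\varepsilon$ otherwise. Lemma 21 gives an alphabet $\Omega$, a finite set of rules $R$, and their congruence $\approx$. With $\mathrm{in}(x)={\vdash}q_0x{\dashv}$ and $\mathrm{out}(x)={\vdash}q_hx{\dashv}$, we have $\mathrm{in}(x)\approx\mathrm{out}(g(x))$, and the words $\mathrm{out}(x)$ are pairwise incongruent.

*The instance.* Let $\Gamma=\Omega\cup R$ and $\Sigma_k=\Gamma\cup\{\alpha,\beta,\gamma,e\}$. All these events are unobservable. Define morphisms $f_1,f_2:\Sigma_k^*\to\Omega^*$ by the following table.

| | $a\in\Omega$ | $(l,r)\in R$ | $\alpha$ | $\beta$ | $\gamma$ | $e$ |
|---|---|---|---|---|---|---|
| $f_1$ | $a$ | $l$ | ${\vdash}q_h$ | $\dashv$ | $\dashv$ | $\varepsilon$ |
| $f_2$ | $a$ | $r$ | ${\vdash}q_0$ | $\varepsilon$ | $\dashv$ | $\varepsilon$ |

Then $f_1(w)\approx f_2(w)$ for $w\in\Gamma^*$. For binary words $x$ and $z$, we have $f_1(\alpha x\beta)=\mathrm{out}(x)$ and $f_2(\alpha x\beta z\gamma)=\mathrm{in}(xz)$.

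The private events of subsystem $i$ are an event $c_i$ and a copy of $\Omega$. They are observable, and all events introduced so far are controllable. Let $h_i$ be the morphism that maps $a\in\Sigma_k$ to the private copy of $f_i(a)$ followed by $a$. We identify the copies with the original letters when writing observations. Thus $P_k(h_i(w))=w$ and $Q(h_i(w))=f_i(w)$.

Take generators with
$$
\begin{aligned}
L_m(G_1')&=h_1(\Sigma_k^*e)\ \cup\ h_1(\Gamma^*)c_1\ \cup\ \{h_1(\alpha x\beta)\,c_1\,h_1(z\gamma)\mid x,z\in\{0,1\}^+\},\\
L_m(G_2')&=h_2(\Sigma_k^*e)\ \cup\ h_2(\Gamma^*)c_2\ \cup\ \{h_2(\alpha x\beta z\gamma)\,c_2\mid x,z\in\{0,1\}^+\},
\end{aligned}
$$
and with $L(G_1')=\overline{L_m(G_1')}\cup\{h_1(\alpha\beta)c_1\}$ and $L(G_2')=\overline{L_m(G_2')}$. Apply Lemma 18. We show that
$$
\mathrm{out}(x)\in N^\uparrow\iff x\in D^\infty. \tag{5}
$$

*(Only if.)* Let $(M_0,M_1,M_2)$ be consistent, and let $S_i=\{y\in\Omega^*\mid yc_i\in Q(\overline{M_i})\}$. For $w\in\Gamma^*$, the only marked word of $G_i'$ with projection $w$ is $h_i(w)c_i$, and this word has no proper extension in $L(G_i')$. By normality,
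$$
w\in M_0\iff h_i(w)c_i\in M_i\iff f_i(w)\in S_i. \tag{6}
$$
Taking $w\in\Omega^*$ shows that $S_1=S_2=M_0\cap\Omega^*$. Call this set $S$. Taking $w=y\,(l,r)\,y'$ with $y,y'\in\Omega^*$ shows that $yly'\in S$ if and only if $yry'\in S$. Thus $S$ is a union of congruence classes.

Suppose that $\mathrm{out}(x)\in S$. By normality, $h_1(\alpha x\beta)c_1\in\overline{M_1}$. This word must extend to a word of $M_1$, so $x\ne\varepsilon$ and $\alpha x\beta z\gamma\in M_0$ for some $z\in\{0,1\}^+$. In particular, $\mathrm{out}(\varepsilon)\notin S$.

Since $M_0=P_k(M_2)$, we have $h_2(\alpha x\beta z\gamma)c_2\in M_2$. Hence $\mathrm{in}(xz)\in S$ and $\mathrm{out}(g(xz))\in S$. It follows that $g(xz)\ne\varepsilon$, so $xz\in D$ and $\mathrm{out}(xz)\in S$. Repeating the argument gives an infinite chain of proper extensions of $x$ in $D$. Therefore $x\in D^\infty$.

*(If.)* Let $S$ be the union of the classes of the words $\mathrm{out}(x)$ with $x\in D^\infty$. Then $\mathrm{in}(y)\in S$ if and only if $y\in D\cap D^\infty$. Consequently,
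$$
\mathrm{out}(x)\in S\iff x\ne\varepsilon\ \text{ and }\ \mathrm{in}(xz)\in S\text{ for some }z\in\{0,1\}^+. \tag{7}
$$
Let $M_i$ consist of all words of the first term of $L_m(G_i')$, the words $h_i(w)c_i$ of the second term with $f_i(w)\in S$, and the words of the third term with $\mathrm{in}(xz)\in S$. The two languages have the same projection $M_0$. It contains $S$, and it is normal because $\overline{M_0}=\Sigma_k^*$. Controllability is trivial.

For the normality of $M_i$, we check that the observation of a word $s\in L(G_i')$ determines whether $s\in\overline{M_i}$.

- If $Q(s)$ does not contain $c_i$, then $s\in\overline{M_i}$.
- If $Q(s)=yc_i$, then $s\in\overline{M_i}$ if and only if $y\in S$. For $s=h_1(\alpha x\beta)c_1$ this is (7), and otherwise it holds by definition.
- In the remaining case, $i=1$ and $Q(s)=\mathrm{out}(x)c_1t$ with $t\ne\varepsilon$. Each coordinator event after $c_1$ is determined by the private event just before it. Hence $s\in\overline{M_1}$ if and only if $t$ is a prefix of $z{\dashv}$ for some $z\in\{0,1\}^+$ with $\mathrm{in}(xz)\in S$.

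The family is therefore consistent, and (5) follows. By (5), (6), and Lemma 4, a word obtained by merging $h_1(\mathrm{out}(x))c_1$ and $h_2(\mathrm{out}(x))c_2$ lies in $\sup\mathrm{cCN}$ if and only if $x\in D^\infty$. This proves the first claim.

*Nonemptiness.* Given $x_0$, repeat the construction with one more controllable, unobservable event $\iota\in\Sigma_k$, where $f_1(\iota)=\varepsilon$ and $f_2(\iota)=\mathrm{out}(x_0)$. Add the word $u\iota$ to $L_m(G_1')$, where $u$ is a new private, observable, uncontrollable event. Add $h_2(\iota)c_2$ to $L_m(G_2')$.

In a nonempty consistent family, controllability gives $u\in\overline{M_1}$. Hence $\iota\in M_0$, so $h_2(\iota)c_2\in M_2$ and $\mathrm{out}(x_0)\in S_2$. The only-if argument is unchanged and yields $x_0\in D^\infty$. Conversely, if $x_0\in D^\infty$, the family constructed above remains consistent when the two new words and their projection $\iota$ are added. ∎

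An *observation pattern* specifies the number $n$, whether $\Sigma_k$ may contain unobservable events, and which subsystems may have observable private events.

**Corollary 16.** *The language $\sup\mathrm{cCN}$ is regular and computable for all instances of an observation pattern if and only if the pattern excludes unobservable coordinator events or allows observable private events in at most one subsystem.*

*Proof.* Sufficiency is Theorem 14. Every other pattern admits the instance of Theorem 15, after renumbering the subsystems and adding $n-2$ subsystems over $\Sigma_k$ that mark $\Sigma_k^*$. ∎

### C. Conditional closedness

In [10], supervisors do not choose the marking, so an achievable behavior must also be conditionally closed. Imposing this property during synthesis removes the undecidability.

**Theorem 17.** *For every instance and every $\Sigma_o$, the largest conditionally controllable, conditionally normal, and conditionally closed sublanguage of $K$ exists, is regular, and can be computed.*

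*Proof.* Let $F_0=L_m(G_k)$ and $F_i=L_m(G_i\parallel G_k)$. Call a consistent family *closed* if every $M_i$ is $F_i$-closed. If $M_0$ is $F_0$-closed, then $\overline{M_i}\cap(L_m(G_i)\parallel M_0)=\overline{M_i}\cap F_i$. Hence the correspondence in the proof of Lemma 4 matches conditionally closed languages with closed families.

Unions of closed families are closed. Thus there is a largest closed family $(M_i)$, and the required language is $M_1\parallel\dots\parallel M_n$.

Let $K_i^c$ be the regular language of those $s\in K_i$ whose prefixes in $F_i$ all belong to $K_i$. Closedness gives $M_i\subseteq K_i^c$. As in Lemma 4, the languages $M_i'=\sup\mathrm{CN}(K_i^c\parallel M_0,L_i)$ contain $M_i$ and form a consistent family.

This family is closed. Indeed, if $s\in\overline{M_i'}\cap F_i$, then $s\in K_i^c$ and $P_k(s)\in\overline{M_0}\cap F_0=M_0$. Adding $s$ to $M_i'$ does not change its prefix closure, so $s\in M_i'$ by supremality. Therefore
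$$
M_i=\sup\mathrm{CN}(K_i^c\parallel M_0,L_i). \tag{8}
$$

With $T=\pi(\overline{M_0})$, normality and closedness give $M_0=(L_0\parallel T)\cap F_0=F_0\parallel T$. Hence $M_0$ is a value of the scheme $F_0\parallel T$ in the variable $T$. The proof of Lemma 13 now applies, with (8) in place of (1) and with closedness added to the formula $\mathrm{cons}$. ∎

## VI. Conclusion

For regular, conditionally decomposable specifications, the supremal conditionally controllable sublanguage can be computed without any nonconflictingness, observer, or control consistency assumption. Under partial observations, Corollary 16 identifies the observation patterns for which the same is true, and conditional closedness makes every pattern computable.

Three questions remain. First, our exponential bound refers to generators for the projected specifications, and constructing these from a generator for $K$ may cost a further exponential. Second, we have not determined the complexity of the problems in Theorems 14 and 17. Third, Definition 2 does not require the resulting local supervisors to be mutually nonconflicting, so global nonblockingness must still be treated separately, as in [9].

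## Appendix

**Lemma 18.** *Let $G_1'$ and $G_2'$ be generators whose alphabets intersect in $\Sigma_k$. In polynomial time, one can construct an instance with $n=2$ and $G_k=P_k(G_1)\parallel P_k(G_2)$, together with generators for $K$, $K_1$, and $K_2$, whose consistent families are exactly those defined by the data*
$$
K_0=L_0=\Sigma_k^*,\qquad K_i=L_m(G_i'),\qquad L_i=L(G_i').
$$

*Proof.* Obtain $G_i$ from $G_i'$ by adding two states and two private, observable events. A controllable event $p_i$ leads from every old state to a new marked state that has self-loops for all events of $\Sigma_k$. An uncontrollable event $d_i$ leads from there to a new unmarked state with no outgoing transitions. Put $K=L_m(G_1\parallel G_2)$.

Since $P_k(L_m(G_i))=\Sigma_k^*$, the coordinator can be taken to be the one-state generator marking $\Sigma_k^*$. Moreover, $P_{i+k}(K)=L_m(G_i)$, so $K$ is conditionally decomposable. A word of $\overline{L_m(G_1)}\parallel\overline{L_m(G_2)}$ contains no $d_i$. It extends to a word of $K$ by appending those of $p_1,p_2$ that it does not yet contain. Thus $\overline K$ is conditionally decomposable as well.

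No word of a controllable sublanguage of $L_m(G_i)$ contains $p_i$, because $d_i$ may follow. Every word of $L(G_i)\setminus L(G_i')$ contains $p_i$, which is controllable and observable. For sublanguages of $L_m(G_i')$, controllability and normality with respect to $L(G_i)$ therefore coincide with those with respect to $L(G_i')$. ∎

**Lemma 19 ([17], [18]).** *If a monadic second-order formula $\psi(Y_1,\dots,Y_r)$ is satisfiable in the tree $\Delta^*$, then it is satisfied by regular sets $Y_1,\dots,Y_r$, and such sets can be computed from $\psi$.* ∎

For $\Delta=\emptyset$, the tree has one node and the statement is trivial.

**Lemma 20.** *Every scheme can be made deterministic and complete. Schemes are effectively closed under Boolean operations, prefix closure, right concatenation with an event, and projections and inverse projections between alphabets containing $\Delta$. Inclusion between two schemes is expressible by a formula. Each construction is valid for all values of the variables at once.*

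*Proof.* All runs on a word $s$ end at the node $\pi(s)$. The subset and product constructions can therefore be applied to the finite component alone, and the new formulas are Boolean combinations of the old ones. This gives determinization and the Boolean operations.

A set of states is an $|S|$-tuple of subsets of $\Delta^*$. Reachability by events of a given subalphabet is thus expressible: every set that contains the source and is closed under these transitions contains the target. This yields a formula for emptiness, and hence for inclusion.

For prefix closure, declare a state final if it reaches a final state. For a projection, treat the erased events as silent transitions and eliminate them by reachability; they do not change the node. For an inverse projection, add self-loops. For concatenation with $a$, add a new element to $S$, add $a$-transitions to it from the final states, and make it the only final element. ∎

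**Lemma 21 (Post's construction [16]).** *For every total recursive function $g:\{0,1\}^*\to\{0,1\}^*$, there are a finite alphabet $\Omega\supseteq\{0,1,\vdash,\dashv,q_0,q_h\}$ and a finite set $R\subseteq\Omega^*\times\Omega^*$ whose generated congruence $\approx$ has the following properties. For every binary word $x$, we have ${\vdash}q_0x{\dashv}\approx{\vdash}q_hg(x){\dashv}$, and the words ${\vdash}q_hx{\dashv}$ are pairwise incongruent.*

*Proof.* Take a deterministic Turing machine with movable end markers that computes $g$, removes its blanks, and halts in state $q_h$ at the left end. Write its instructions as rewriting rules on configurations ${\vdash}yqy'{\dashv}$. Applied in either direction, the rules preserve this form. At most one rule applies forwards to a configuration, and none applies in state $q_h$. Hence two configurations are congruent if and only if their computations meet, which gives both claims. ∎
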